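# Graver bases of random integer programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many elements the Graver basis of a random integer program has, and how long they are. Fix $m\ge1$ and $d=n-m\ge2$. Choose the kernel lattice of $A\in\mathbb Z^{m\times n}$ uniformly among the primitive lattices of rank $d$ and determinant $\Delta\le T$, and let $T\to\infty$. The Graver basis can have $\gg\Delta^{d-1}$ elements. We prove that its size is $(c_1+o(1))(\log T)^{d-1}\log\log T$ with probability tending to one, while its mean size is $(c_2+o(1))(\log T)^d$. Both constants are explicit. We also find the limiting distribution of the exponents $\log\|x\|/\log\Delta$ of its elements. Its support is $[1/d,1]$, the interval between the known exponents for random and worst-case proximity. Corresponding results hold for Hilbert bases.

**Mathematics Subject Classification** 11H06 · 11K50 · 52C07 · 90C10

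## 1 Introduction

Consider the integer programs

$$\max\ c^\top x\ :\quad Ax=b,\quad l\le x\le u,\quad x\in\mathbb Z^n \tag{1}$$

that share a matrix $A\in\mathbb Z^{m\times n}$ of rank $m$ with coprime maximal minors. The lattice $\Lambda=\ker A\cap\mathbb Z^n$ has rank $d=n-m$ and determinant $\Delta=\sqrt{\det AA^\top}$. Its *Graver basis* consists of the nonzero vectors of $\Lambda$ that are not sums of two nonzero lattice vectors from a common orthant. Every feasible, non-optimal point of every program (1) can be improved by adding one of these vectors [8].

Decomposing vectors within an orthant is also the classical way to bound *proximity*, the distance from a vertex of the linear relaxation to an integer solution [7]. For programs in standard form, the worst-case Euclidean proximity is at most $\Delta-1$, and this is asymptotically tight [2]. Celaya and Henk [6] chose $\Lambda$ uniformly subject to $\Delta\le T$, following [3]. Under a restriction on $b$, they showed that a feasible integer point usually lies within distance of order $\Delta^{1/d}$.

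This gap leads to a question about the same random lattice. *Where between $\Delta^{1/d}$ and $\Delta$ do the Graver elements lie, and how many are there?*

In the worst case there are many. If $A=(1,\dots,1,-k)$, then all $\binom{k+d-1}{d-1}$ nonnegative kernel vectors with last coordinate $1$ are Graver elements. We show that, for fixed $n$ and $d\ge2$, the size of a random Graver basis is asymptotic in probability to

$$\binom n{d-1}\frac{2^d}{d!\,(d-2)!\,\zeta(d)}\,(\log T)^{d-1}\log\log T,$$

whereas its mean is asymptotic to

$$\binom n{d-1}\frac{2^d}{d!\,\zeta(d)}\Big(1-\frac1{d!}\Big)(\log T)^d .$$

For one equation in four unknowns, the two constants are $8/\zeta(3)$ and $20/(3\zeta(3))$. Moreover, a uniformly chosen Graver element of a typical lattice has length $\Delta^\theta$, where $\theta$ is asymptotically distributed as the longest piece of a unit interval cut at $d-1$ independent uniform points.

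### 1.1 Related work

The size of the Hilbert basis of a planar cone is essentially the sum of every second partial quotient of a fraction. For fractions with denominator $N$, Yao and Knuth [17] showed that the sum of all partial quotients has mean asymptotic to $(6/\pi^2)\log^2N$. Its typical value is $(12/\pi^2)\log N\log\log N$. Much finer results are due to Bettin and Drappeau [5] and to Aistleitner, Borda and Hauke [1]. Our theorems also allow $n=d$, and for $n=d=2$ their constants agree with these. The truncation of a heavy-tailed sum that we use goes back to Khinchin's work on partial quotients [12].

In higher dimensions, the closest results we know concern full-rank integer lattices. Illarionov found the average number of relative minima [9] and, in dimension three, of vertices of Klein polyhedra [10]. Illarionov and Slinkin [11] determined the order of the latter average, $\log^{d-1}N$, in every dimension. These vertices belong to the Hilbert basis but form only part of it. We know of no earlier determination of the typical or mean order of the size of Hilbert or Graver bases in this model for $d\ge3$.

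### 1.2 Outline of proof

If $x$ is a Graver element, the box between $0$ and $x$ contains no further lattice point. It is therefore thin in the direction of some dual vector $y$. The first difficulty is that thinness alone is much too weak: when $y$ has zero coordinates, it is shared by too many vectors $x$. After preparations in Sects. 3 and 4, we deal with this in Sect. 5. Bounded changes of coordinates either give $y$ full support or produce a second thin direction, and the second case is rare.

Section 6 shows that almost every remaining Graver element lies in a simplex $\{y\cdot x=1,\ y_ix_i>0\}$, in a suitable set of $d$ coordinates. Conversely, all lattice points of such simplices are Graver elements. In Sect. 7 we count these points. The mean is computed directly, and the typical value comes from a comparison with Haar-random lattices.

## 2 Main results and notation

### 2.1 Notation

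We fix $d\ge2$, $m\ge0$ and $n=m+d$. Constants in $\ll$, $\asymp$ and $O(\cdot)$ depend only on $n$ unless stated otherwise. For a lattice $\Lambda$, we write $\Lambda_{\mathbb R}$ for its span, $\Delta(\Lambda)$ for its determinant, $\Lambda^*$ for its dual, and $\lambda_1(\Lambda)$ for its shortest nonzero length. A subscript set, as in $x_S$, selects coordinates.

Let $G(d,n,T)$ be the set of rank $d$ sublattices of $\mathbb Z^n$ with determinant at most $T$, and let $\mathbf P$ be the uniform distribution on it. For $m\ge1$, let $\mathbf P'$ be the uniform distribution on its *primitive* members, those with $\Lambda=\Lambda_{\mathbb R}\cap\mathbb Z^n$. These are the kernel lattices of the introduction.

### 2.2 Graver and Hilbert bases

Write $u\sqsubseteq x$ if each $u_j$ lies between $0$ and $x_j$, endpoints included. The Graver basis $\mathcal G(\Lambda)$ is the set of $\sqsubseteq$-minimal elements of $\Lambda\setminus\{0\}$. We count $x$ and $-x$ separately. The set $\mathcal H(\Lambda)=\mathcal G(\Lambda)\cap\mathbb R^n_{\ge0}$ is the Hilbert basis of $\Lambda\cap\mathbb R^n_{\ge0}$. Let $r(\Lambda)$ be the number of extreme rays of $\Lambda_{\mathbb R}\cap\mathbb R^n_{\ge0}$.

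For $\theta>0$, the sets $\mathcal G_\theta$ and $\mathcal H_\theta$ consist of the elements with $\|x\|_2\le\Delta(\Lambda)^\theta$. The value $\theta=\infty$ imposes no restriction.

### 2.3 Main results

Let $F_d(\theta)$ be the probability that a uniform point of the simplex $\{\alpha\in\mathbb R^d_{\ge0}:\sum\alpha_i=1\}$ has all coordinates at most $\theta$. It increases from $0$ at $\theta=1/d$ to $1$ at $\theta=1$. For finite $\theta$, inclusion–exclusion gives the classical formula

$$F_d(\theta)=\sum_{k=0}^d(-1)^k\binom dk\max(0,1-k\theta)^{d-1}.$$

Put $K=(\log T)^{d-1}$ and $\kappa_d=1/(d!\,(d-2)!\,\zeta(d))$.

**Theorem 1** *Fix $d\ge2$, $n\ge d$ and $\theta\in(0,\infty]$. Under $\mathbf P$, and under $\mathbf P'$ if $n>d$, the following limits hold in probability as $T\to\infty$:*

$$\frac{|\mathcal G_\theta(\Lambda)|}{K\log\log T}\to2^d\binom n{d-1}\kappa_dF_d(\theta),\qquad \frac{|\mathcal H_\theta(\Lambda)|}{K\log\log T}-r(\Lambda)\,\kappa_dF_d(\theta)\to0 .$$

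*In particular, $|\mathcal G_\theta(\Lambda)|/|\mathcal G(\Lambda)|\to F_d(\theta)$ in probability.*

For the mean, let $F_d^+(\theta)$ be the volume of $\{\alpha\in[0,\min(\theta,1)]^d:\sum\alpha_i\ge1\}$. It equals $1-1/d!$ for $\theta\ge1$.

**Theorem 2** *Under the assumptions of Theorem 1,*

$$\frac{\mathbf E|\mathcal G_\theta(\Lambda)|}{(\log T)^d}\to2^d\binom n{d-1}\frac{F_d^+(\theta)}{d!\,\zeta(d)} .$$

*The corresponding limit for $\mathcal H_\theta$ is $2^{-n}$ times this one.*

We obtain no rates of convergence.

**Remark 1** Each Graver element $g$ of $\ker A\cap\mathbb Z^n$ gives a lower bound for proximity in (1). Take $b=0$ and the box between $0$ and $g$, with the bound on a largest coordinate of $g$ moved one unit towards $0$. The only integer solution is $0$. The relaxation contains $(1-1/\|g\|_\infty)g$, so it has a vertex at distance at least $\|g\|_2-\sqrt n$ from $0$.

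## 3 Geometry of numbers and marked lattices

### 3.1 Classical tools

Let $a_s(g)$ be the number of sublattices of index $g$ in $\mathbb Z^s$. It is well known that

$$\sum_ga_s(g)g^{-z}=\zeta(z)\cdots\zeta(z-s+1),\qquad \sum_{g\le Y}a_s(g)\sim\zeta(2)\cdots\zeta(s)\frac{Y^s}s, \tag{2}$$

the first for $z>s\ge0$ and the second for $s\ge1$.

For $m\ge1$, Schmidt [15] proved that the number of primitive members of $G(d,n,T)$ is asymptotic to a positive constant times $T^n$. Summing over the index of $\Lambda$ in $\Lambda_{\mathbb R}\cap\mathbb Z^n$ and using (2), we get

$$|G(d,n,T)|\asymp T^n,\qquad \mathbf P(\Lambda\text{ is primitive})\to\frac1{\zeta(m+1)\cdots\zeta(n)} . \tag{3}$$

The first estimate also holds for $m=0$. By the second, upper bounds under $\mathbf P$ carry over to $\mathbf P'$. We therefore work with $\mathbf P$ until Sect. 7.3.

The next lemma is a form of Khinchin's transference principle.

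**Lemma 1** *Let $\Gamma$ be a full lattice in a normed space of dimension at most $d$, and let $z\notin\Gamma$. There is a primitive $y\in\Gamma^*$ with $y(z)\notin\mathbb Z$ and $\|y\|_*\operatorname{dist}(z,\Gamma)\ll1$.*

*Proof* John's theorem and reduction theory give a basis $b_i$ whose dual basis satisfies $\|b_i\|\,\|b_i^*\|_*\ll1$. Rounding the coordinates of $z$ bounds $\operatorname{dist}(z,\Gamma)$ by the sum of $\|b_i\|$ over those $i$ with $b_i^*(z)\notin\mathbb Z$. Take $y=b_i^*$ for the largest term. ∎

**Lemma 2** *A given nonzero $\xi\in\mathbb Z^d$ is a primitive vector of $O(Y^{d-1})$ sublattices of index at most $Y$.*

*Proof* Write $\xi=q\xi_0$ with $\xi_0$ primitive in $\mathbb Z^d$. Such a sublattice is determined by its image in $\mathbb Z^d/\mathbb Z\xi_0$, which has index at most $Y/q$, and a homomorphism from this image to $\mathbb Z/q\mathbb Z$. There are $\ll(Y/q)^{d-1}q^{d-1}$ choices. ∎

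The mean in the following theorem is due to Siegel [16]. The variance bound follows from Rogers [14] for $d\ge3$ and from Athreya and Margulis [4] for $d=2$. See [13, Theorems 2.5, 2.6 and 2.8].

**Theorem 3** *Let $\Theta$ be a Haar-random lattice of determinant one in $\mathbb R^d$, and let $\mathcal B$ be a bounded Borel set. The number of primitive vectors of $\Theta$ in $\mathcal B$ has mean $\operatorname{vol}(\mathcal B)/\zeta(d)$ and variance $\ll1+\operatorname{vol}(\mathcal B)$.*

### 3.2 Marks

Let $C=C(n)\ge1$ be a constant, whose value will be fixed by Proposition 1.

**Definition 1** Let $\Gamma\subseteq\mathbb Z^s$ have finite index $N$, where $1\le s\le d$. A *mark* of $\Gamma$ is a primitive $y\in\Gamma^*$ with $0<|y_i|\le C$ for all $i$. It *admits* $\xi\in\mathbb Z^s$ if $|y_i\xi_i|\le C$ for all $i$. It *carries* $\xi$ if, in addition, $\xi\in\Gamma$ and $y\cdot\xi\ne0$. We put

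$$w=Ny,\qquad M=\Gamma\cap y^\perp,\qquad V=\frac1{N\prod|y_i|}=\frac{N^{s-1}}{\prod|w_i|}.$$

The *weight* of the mark is $V$ plus the number of vectors it carries.

We have $\Gamma=M\oplus\mathbb Zb$ for any $b\in\Gamma$ with $y\cdot b=1$. Hence $w$ is, up to sign, the cofactor vector of a basis of $M$. In particular $w$ is integral, and $M$ has index $g=\gcd(w)$ in $\mathbb Z^s\cap w^\perp$. Given $w$, there are $a_{s-1}(g)$ choices of $M$.

A *dyadic box* is a set $\{w:W_i\le|w_i|<2W_i\}$ with all $W_i\in\{1,2,4,\dots\}$. Summing over its integer points, we have

$$\sum_w\frac{a_{s-1}(\gcd w)}{\prod|w_i|}\ll\sum_g\frac{a_{s-1}(g)}{g^s}\ll1 . \tag{4}$$

The terms with $\gcd(w)>g_0$ are bounded by the corresponding tail of this convergent series.

**Lemma 3** *For fixed $(w,M)$ there are at most $Y$ marked lattices with $N\le Y$, and their total weight is $\ll Y^s/\prod|w_i|$. The number of pairs $(\Gamma,\xi)$ with $N\le Y$ is $\ll Y^{s+1}\log^s(2Y)$ if $\xi$ must be admitted by a mark, and $\ll Y^s\log^s(2Y)$ if it must be carried by one.*

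*Proof* The lattice is determined by $b$ modulo $M$, where $1\le w\cdot b\le Y$. There are $g\lfloor Y/g\rfloor\le Y$ such classes. This also bounds the sum of the numbers $V$.

Since $|w_i|\le CY$, there are $\ll Y^s/\prod|w_i|$ integer vectors with $|\xi_i|\le CY/|w_i|$ for all $i$. They include all admitted vectors. If $\xi$ is carried, then $\Gamma$ contains $M+\mathbb Z\xi$ with index at most $sC$, which leaves $O(1)$ choices of $\Gamma$. This proves the bound on the weight. For the last two bounds, sum (4) over $O(\log^s(2Y))$ dyadic boxes. ∎

## 4 Projections of a random lattice

Let $\Gamma\subseteq\mathbb Z^d$ have index $N$. A *lift* of $\Gamma$ is a lattice $\{(u,\Phi u):u\in\Gamma\}\subseteq\mathbb Z^n$, where the rows of $\Phi\in\mathbb R^{m\times d}$ lie in $\Gamma^*$. Up to sign, the entries of $\Phi$ are the Cramer's rule ratios studied in [6]. The lift has determinant $NJ(\Phi)$, where $J(\Phi)=\det(\mathrm{Id}+\Phi^\top\Phi)^{1/2}$.

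For $R\ge1$ put $v(R)=\operatorname{vol}\{J\le R\}$, with $v=1$ if $m=0$. Let $p(\Gamma)$ be the probability that $m$ independent uniform elements generate $\mathbb Z^d/\Gamma$.

**Lemma 4** *(a) We have $v(R)\ll R^{n-1}$, and $\Gamma$ has $\ll T^{n-1}/N^{d-1}$ lifts of determinant at most $T$.*

*(b) Fix a bounded Jordan measurable set $\mathcal B\subset\mathbb R^{m\times d}$. As $\lambda_1(\Gamma)\to\infty$, there are $(\operatorname{vol}\mathcal B+o(1))N^m$ lifts with $\Phi\in\mathcal B$, of which $(p(\Gamma)\operatorname{vol}\mathcal B+o(1))N^m$ are primitive.*

*Proof* We may assume $m\ge1$.

(a) For $m=1$, clearly $v(R)\ll R^d$. Appending a row $f$ to $\Phi$ multiplies $J^2$ by $1+f(\mathrm{Id}+\Phi^\top\Phi)^{-1}f^\top$. The rows that keep $J\le R$ therefore have volume $\ll R^dJ(\Phi)^{1-d}$. Integration over dyadic ranges of $J(\Phi)$ proves the first bound by induction on $m$.

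Each half-open unit cube contains $N^m$ matrices with rows in $\Gamma^*$, and $J$ varies on it by a bounded factor. Hence there are $\ll N^m(T/N)^{n-1}$ lifts.

(b) A lift is primitive exactly when the rows of $\Phi$ generate $\Gamma^*/\mathbb Z^d$, which is isomorphic to $\mathbb Z^d/\Gamma$. On the torus $\mathbb R^{m\times d}/\mathbb Z^{m\times d}$, put mass $N^{-m}$ at each class with rows in $\Gamma^*$, or only at each generating class. The total mass is $1$ or $p(\Gamma)$. By Weyl's criterion, it suffices to show that the Fourier coefficient at each fixed integer matrix $h\ne0$ tends to zero.

Both sets of classes are invariant under multiplication by integers prime to $N$. Averaging $\exp(2\pi i\langle h,\Phi\rangle)$ over these multiples gives a normalized Ramanujan sum. Its modulus is at most $1/\varphi(q)$, where $q$ is the order of $\langle h,\Phi\rangle$ modulo $1$.

Over all classes, $\langle h,\Phi\rangle$ is uniform on a cyclic group, of order $q_0$ say. The rows of $q_0h$ lie in $\Gamma$, so $q_0\to\infty$. The proportion of classes with $q\le Q$ is at most $Q^2/q_0$, and the claim follows. ∎

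We can now make (3) more precise:

$$|G(d,n,T)|\sim\zeta(2)\cdots\zeta(d)\,c_0T^n,\qquad c_0=\int_0^1t^{n-1}v(1/t)\,dt. \tag{5}$$

Indeed, the lifts with $N<\varepsilon T$ number $O(\varepsilon T^n)$ by (a). By Lemma 2, only $o(T^d)$ lattices of index at most $T$ have $\lambda_1$ below a given bound. So (b) and (2) show that the number of lifts satisfies (5). Any other member of $G(d,n,T)$ is a lift over a different set of $d$ coordinates, with $\Phi$ on a fixed algebraic hypersurface. By the same estimates there are $o(T^n)$ of these. In particular, with probability $1-o(1)$, every projection onto $d$ coordinates is injective on $\Lambda_{\mathbb R}$.

Let $\Pi$ be the finite set of integer $d\times n$ matrices of rank $d$ with entries in $[-C,C]$. Complete each $\pi\in\Pi$ to a nonsingular integer matrix $U$ by adding rows. If $\pi\Lambda=\Gamma$ has finite index $N$, then $U\Lambda$ is a lift of $\Gamma$ with determinant $O(T)$. Hence $N\ll T$ and

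$$\mathbf P(\pi\Lambda=\Gamma)\ll\frac1{TN^{d-1}}. \tag{6}$$

Summing over dyadic ranges of $N$ gives the following rule.

**Corollary 1** *Suppose that, for every $Y\ll T$, certain objects attached to the lattices of index at most $Y$ have total weight $\ll XY^d$. Then the objects attached to $\pi\Lambda$ have expected total weight $\ll X$. The part with $N<\varepsilon T$ contributes $\ll\varepsilon X$.*

## 5 The structure of a Graver element

**Proposition 1** *If $C$ is large enough in terms of $n$, the following holds for every $\Lambda$ and every $x\in\mathcal G(\Lambda)$. There are $\pi\in\Pi$, injective on $\Lambda_{\mathbb R}$, and a partition $[d]=S_0\cup\dots\cup S_k$, where $k\ge1$ and only $S_0$ may be empty, with these properties. Put $\Gamma=\pi\Lambda$, $\xi=\pi x$, and*

$$\Gamma_l=\{\gamma_{S_l}:\gamma\in\Gamma\text{ vanishes on }S_0\cup\dots\cup S_{l-1}\}.$$

*Then $\xi_{S_0}=0$, a mark of $\Gamma_1$ carries $\xi_{S_1}$, and for $l\ge2$ a mark of $\Gamma_l$ admits $\xi_{S_l}$.*

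*Proof* No constant in this proof depends on $C$. Let $L_1$ consist of the $u\in\Lambda_{\mathbb R}$ that vanish wherever $x$ does, with the norm $\|u\|=\max_{x_j\ne0}|u_j/x_j|$. The rows of $\pi$ indexed by $S_0$ are $d-\dim L_1$ coordinates that cut out $L_1$ from $\Lambda_{\mathbb R}$.

Call $z\in L$ an *inner point* of a subspace $L\subseteq L_1$ if $z_j/x_j$ is positive and $\asymp1$ for every coordinate $j$ that does not vanish identically on $L$. Thus $x$ is an inner point of $L_1$. Given a rational subspace $L_l\ne0$ with an inner point $z$, we construct the block $S_l$ and a smaller subspace $L_{l+1}$ with an inner point.

*A thin direction.* Let $z_0=x/2$ if $l=1$. Otherwise let $z_0$ be a sufficiently small constant multiple of $z$. Every $u\in L_l$ within some distance $\gg1$ of $z_0$ satisfies $u\sqsubseteq x$ and $u\ne0,x$, so it is not in $\Lambda$. Lemma 1 gives a primitive $y\in(\Lambda\cap L_l)^*$ with $\|y\|_*\ll1$. If $l=1$, then also $y(x)\ne0$.

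*Frames.* A *frame* consists of $\dim L_l$ linear forms $\ell_i$ on $\mathbb R^n$ with bounded integer coefficients, and numbers $X_i\ge1$, such that

$$|\ell_i(x)|\ll X_i,\qquad \max_i|\ell_i(u)|/X_i\asymp\|u\|\quad(u\in L_l).$$

To obtain one, choose among the forms $u_j/|x_j|$ a basis of largest determinant on $L_l$, and apply Cramer's rule.

Given a frame, put $f_i=\ell_i/X_i$ and write $y=\sum\eta_if_i$, so that $\eta_i\ll1$. Let $S$ be the support of $\eta$, and let $L'$ be the common kernel in $L_l$ of the $\ell_i$ with $i\in S$. Define $z'\in L'$ by $\ell_i(z')=\ell_i(z)$ for $i\notin S$. If $|z_j'-z_j|\le|z_j|/2$ for every coordinate $j$ not vanishing on $L'$, then $z'$ is an inner point of $L'$, and we stop.

*Enlarging the support.* Otherwise take an offending $j$, and write $u_j/|x_j|=\sum\psi_if_i$ on $L_l$, with $\psi_i\ll1$. Since $u_j$ does not vanish on $L'$, the support of $\psi$ is not contained in $S$. Evaluating at $z-z'$ shows that $|\psi_i|\gg1$ for some $i\in S$.

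For this $i$, replace $\ell_i$ by $\ell_i+hu_j$ and $X_i$ by $X_i'=\max(X_i,|x_j|)$. Here $h$ is an integer with the sign of $\psi_i$ and $1\le|h|\le d$. With $a=X_i/X_i'$ and $b=|x_j|/X_i'$, the new normalized form is

$$(a+hb\psi_i)f_i+hb\sum_{i'\ne i}\psi_{i'}f_{i'} .$$

Since $\max(a,b)=1$, we have $a+hb\psi_i\asymp1$, so we again have a frame. The new $i$th coefficient of $y$ is nonzero, and the others are

$$\eta_{i'}-\eta_i\psi_{i'}\frac{hb}{a+hb\psi_i}.$$

The fraction is an injective function of $h$. Unless $\eta_{i'}=\psi_{i'}=0$, the displayed coefficient therefore vanishes for at most one $h$. So one of the $d$ values of $h$ makes the support of $y$ strictly larger.

After at most $d$ such changes we must stop. Take the $\ell_i$ with $i\in S$ as the rows of $\pi$ indexed by $S_l$, and put $L_{l+1}=L'$. The vector $(\eta_i/X_i)_{i\in S}$ is the required mark of $\Gamma_l$. We continue until $L_{l+1}=0$. The total number of steps is bounded, so all constants depend only on $n$. ∎

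A *mark of $\Lambda$* will mean a pair $(\pi,y)$, where $\pi\in\Pi$ is injective on $\Lambda_{\mathbb R}$ and $y$ is a mark of $\pi\Lambda$. It *carries* $x\in\Lambda$ if $y$ carries $\pi x$.

**Proposition 2** *The expected number of Graver elements not carried by a mark of $\Lambda$ is $O(K)$.*

*Proof* For these elements, Proposition 1 holds with $S_1\ne[d]$. Fix $\pi$ and the partition. Put $s_l=|S_l|$ and $d_l=s_0+\dots+s_l$, and let $N_l$ be the index of $\Gamma_l$.

Let $\Gamma^{(l)}=\Gamma\cap\mathbb Z^{S_l\cup\dots\cup S_k}$. This lattice is determined by $\Gamma_l$, by $\Gamma^{(l+1)}$, and by a homomorphism

$$\Gamma_l\to\mathbb Z^{S_{l+1}\cup\dots\cup S_k}/\Gamma^{(l+1)},$$

whose target has order $N_{l+1}\cdots N_k$. So there are $\prod_{l\ge1}N_l^{d_{l-1}}$ lattices $\Gamma$ with given $\Gamma_0,\dots,\Gamma_k$.

The condition $\xi\in\Gamma$ prescribes the value at $\xi_{S_1}$ of the homomorphism for $l=1$. Being carried, $\xi_{S_1}$ is a bounded nonzero multiple of a primitive vector of $\Gamma_1$. The target has at most $d$ generators, so the condition holds for a proportion $\ll1/(N_2\cdots N_k)$ of the homomorphisms.

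By (2) and Lemma 3, the number of pairs $(\Gamma,\xi)$ with $Y_l/2<N_l\le Y_l$ for all $l$ is thus

$$\ll\prod_{l=0}^kY_l^{d_l}\log^{s_l}(2Y_l).$$

Sum over dyadic $Y_l$ with $\prod Y_l\ll Y$, beginning with $Y_k$. Since $d_l<d_k=d$ for $l<k$, the result is $\ll Y^d\log^{s_k}(2Y)$. As $s_k\le d-1$, Corollary 1 completes the proof. ∎

## 6 Reduction to lattice points in simplices

We treat both theorems at once. Put $\omega=(\log\log T)^{1/2}$, and define a cutoff $B$ and a scale $Z$ as follows.

- In the *typical regime*, $B=\omega K$ and $Z=K\log\log T$.
- In the *mean regime*, $B=\infty$ and $Z=(\log T)^d$.

### 6.1 Discarding marks

For $w\in\mathbb R^d$ with no zero coordinate, define $\alpha_i$ by $|w_i|=T^{1-\alpha_i}$, and put

$$\tilde V(w)=T^{d-1}\Big/\prod|w_i|=T^{\alpha_1+\dots+\alpha_d-1}.$$

Fix a small $\delta>0$. Let $\mathcal W$ be the set of $w$ such that, for all $i\ne j$,

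$$\omega\le\tilde V\le B,\qquad\delta\le\alpha_i\le1-\delta,\qquad|\alpha_i-\alpha_j|\ge\delta,\qquad|\alpha_i-\theta|\ge\delta .$$

Lemma 3, (4) and Corollary 1 give the basic estimate:

$$\text{the marks of }\Lambda\text{ with }w\text{ in a given dyadic box have expected total weight }O(1). \tag{7}$$

**Lemma 5** *Outside an event of probability $o(1)$, which is empty in the mean regime, the Graver elements not carried by a mark with $w\in\mathcal W$ have expected number $(O(\delta)+o(1))Z$.*

*Proof* By Proposition 2, we need only consider carried elements.

If $\tilde V<\omega$, a carried vector $\xi$ satisfies $\prod\max(1,|\xi_i|)\ll\omega N$, and it is a bounded multiple of a primitive vector of $\Gamma$. By Lemma 2, there are $\ll\omega KY^d$ such pairs $(\Gamma,\xi)$ with $N\le Y\ll T$. Their expected contribution is $O(\omega K)=o(Z)$.

Next consider $\tilde V>B$ in the typical regime. By Corollary 1, the probability that some $\pi\Lambda$ has finite index below $\varepsilon T$ is $O(\varepsilon)$. By (6) and Lemma 3, the expected number of marks with $N\ge\varepsilon T$ and $\tilde V>B$ is

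$$\ll_\varepsilon T^{1-d}\sum_{0<\prod|w_i|<T^{d-1}/B}a_{d-1}(\gcd w)\ll K/B=o(1).$$

Since $\varepsilon$ is arbitrary, with probability $1-o(1)$ no mark has $\tilde V>B$.

The remaining vectors $w\notin\mathcal W$ satisfy $1\le|w_i|\ll T$ and lie in $(O(\delta)+o(1))Z$ dyadic boxes. Apply (7). ∎

**Definition 2** Given $\varepsilon,\rho>0$, a mark $(\pi,y)$ with $w\in\mathcal W$ is *good* if:

1. $\pi'\Lambda$ has finite index at least $\varepsilon T$ for every $\pi'\in\Pi$;
2. $\gcd(w)\le1/\varepsilon$ and $\lambda_1(\pi\Lambda)\ge1/\rho$;
3. $M$ has covering radius at most $\rho$ in its span, for the norm $\|(y_iu_i)_i\|_2$.

A *triple* $(\pi,y,x)$ is a mark with $w\in\mathcal W$ together with a vector that it carries. The triple is *good* if the mark is good and $|y_i(\pi x)_i|\ge\varepsilon$ for all $i$. Other triples, and other marks with $w\in\mathcal W$, are *bad*.

**Lemma 6** *For fixed $\varepsilon$ and $\delta$, one can choose $\rho=\rho(T)\to0$ so that the expected weight of the bad marks and the expected number of bad triples are at most $(\beta(\varepsilon)+o(1))Z$. Here $\beta(\varepsilon)\to0$ as $\varepsilon\to0$.*

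*Proof* The set $\mathcal W$ meets $O(Z)$ dyadic boxes, and we bound the contribution of each uniformly. Let $\varepsilon'\ge\varepsilon$ be an auxiliary parameter. Marks with $N<\varepsilon'T$ contribute $O(\varepsilon')$. Those with $\gcd(w)>1/\varepsilon$ contribute a tail of (4). Discard both kinds. Any set of $w$ of density $o(1)$ in the box then contributes $o(1)$. For the next two steps we keep $\rho$ fixed and allow constants to depend on all fixed parameters.

*Short vectors.* If $u\in\Gamma$ has length below $1/\rho$, then $w\cdot u$ is a multiple of $N$ of size $O(T^{1-\delta})$, so it is zero. Thus $w$ lies on one of finitely many hyperplanes. These have density $o(1)$, because all $W_i\gg T^\delta$.

*The covering radius.* Order the coordinates so that $W_1$ is smallest, and suppose condition 3 fails. Then the primitive lattice $\mathbb Z^d\cap w^\perp$ has covering radius at least $\varepsilon\rho$. By Lemma 1 it has a nonzero dual vector of bounded norm, which is the restriction of some $h\in\mathbb Z^d$.

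The vectors $w_j\mathbf e_1-w_1\mathbf e_j$, for $j\ge2$, span $w^\perp$ and have norm $\ll|w_1w_j|/T$. Hence

$$|h_1w_j/w_1-h_j|\le\delta_j\qquad(j\ge2),$$

where $\delta_j\asymp W_j/T\ll T^{-\delta}$, and the left sides are not all zero.

Fix $w_1$, and let $q\mid w_1$ be the reduced denominator of $h_1/w_1$. For $w_j$ uniform modulo $q$, the distance from $h_1w_j/w_1$ to $\mathbb Z$ is zero with probability $1/q$. It lies in $(0,\delta_j]$ with probability at most $2\delta_j$. Since $q\ll W_j$, the density of the offending $w$ is

$$\ll\sum_{q\mid w_1}\varphi(q)\Big(\prod_{j\ge2}(2\delta_j+1/q)-q^{1-d}\Big)\ll|w_1|\prod_{j\ge2}\delta_j+T^{-\delta}\sum_{q\mid w_1}1\ll\frac1\omega+T^{-\delta/2}.$$

Both steps give $o(1)$ for each fixed $\rho$, and hence also when $\rho\to0$ slowly enough.

*Condition 1.* Given $\Gamma$, the lift $U\Lambda$ has $\Phi$ in a bounded set depending on $\varepsilon'$. The determinant of $\pi'\Lambda$ is $N|f_{\pi'}(\Phi)|$, where $f_{\pi'}$ is a polynomial. This polynomial is nonzero because $\pi'$ has rank $d$. If condition 1 fails, then $|f_{\pi'}(\Phi)|<\varepsilon/\varepsilon'$ for some $\pi'$. By Lemmas 3 and 4(b), the contribution is at most $O_{\varepsilon'}(1)$ times the volume of this set of $\Phi$, plus $o(1)$. That volume tends to zero with $\varepsilon$.

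*Triples.* The inequality $|y_i\xi_i|<\varepsilon$ leaves $O(\varepsilon T/|w_i|)$ values of $\xi_i$, since $T/|w_i|\ge T^\delta$. By the proof of Lemma 3 and (6), these triples contribute $O_{\varepsilon'}(\varepsilon)$.

Finally, let $\varepsilon'$ tend to zero sufficiently slowly as $\varepsilon\to0$. ∎

### 6.2 The simplices

For $I\subset[n]$ of size $d-1$, let $j_I$ be the least index outside $I$, and put $\tau=I\cup\{j_I\}$. Let $\pi_\tau$ be the projection onto these coordinates. A *type* is a pair $(I,\sigma)$ with $\sigma\in\{\pm1\}^\tau$. There are $2^d\binom n{d-1}$ types.

Let $\mathcal W_{I,\sigma}$ consist of the $w\in\mathcal W$, indexed by $\tau$, with sign pattern $\sigma$ and $\max_i\alpha_i=\alpha_{j_I}<\theta$. Let $Q_{I,\sigma}$ count the pairs $(y,x)$ such that $(\pi_\tau,y)$ is a mark with $w\in\mathcal W_{I,\sigma}$, and $x\in\Lambda$ satisfies

$$y_ix_i>0\quad(i\in\tau),\qquad\sum_{i\in\tau}y_ix_i=1 . \tag{8}$$

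Call $I$ *positive* if some $u\ge0$ in $\Lambda_{\mathbb R}$ has $u_I=0$ and $u_{j_I}=1$. When all projections onto $d$ coordinates are injective, exactly $r(\Lambda)$ sets $I$ are positive.

**Proposition 3** *Outside the exceptional event of Lemma 5, each of the differences*

$$|\mathcal G_\theta|-\sum_{(I,\sigma)}Q_{I,\sigma},\qquad|\mathcal H_\theta|-\sum_{I\text{ positive}}Q_{I,+}$$

*has expected absolute value $(O(\delta)+o(1))Z$. The same bound holds for the number of Graver elements with a zero coordinate.*

*Proof* Fix $\varepsilon$, let constants depend on it, and consider a good triple $(\pi,y,x)$. Put $\xi=\pi x$ and $\eta_k=y_k\xi_k$. Then $|\eta_k|\asymp1$ and $|\xi_k|\asymp T^{\alpha_k}$. On $\Lambda_{\mathbb R}$ use the coordinates $t_k=(\pi u)_k/\xi_k$, in which $y$ becomes the functional $\eta\cdot t$.

Write $u_j=\sum_kc_{jk}(\pi u)_k$ on $\Lambda_{\mathbb R}$. Replacing the $k$th row of $\pi$ by the $j$th coordinate gives either a matrix of smaller rank or a member of $\Pi$. By Cramer's rule and condition 1, each $c_{jk}$ is therefore zero or of size $\asymp1$. For each $j$ some $c_{jk}$ is nonzero. Among these indices, let $k(j)$ have the largest $\alpha_k$. Since the $\alpha_k$ are $\delta$-separated,

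$$x_j=(1+o(1))\,c_{j,k(j)}\,\xi_{k(j)}\ne0,\qquad u_j/x_j=t_{k(j)}+o(\|t\|). \tag{9}$$

Let $k^*$ be the index of the largest $\alpha_k$. The coordinates $j$ with $k(j)\ne k^*$ all vanish on one line of $\Lambda_{\mathbb R}$, so there are at most $d-1$ of them. Also $\|x\|_2\asymp T^{\alpha_{k^*}}$ and $\Delta(\Lambda)\asymp T$. For large $T$, the inequality $\|x\|_2\le\Delta(\Lambda)^\theta$ is thus equivalent to $\alpha_{k^*}<\theta$.

*From Graver elements to simplices.* Suppose $x\in\mathcal G_\theta$. Change the sign of $y$ if necessary, so that the integer $\sum\eta_k$ is positive. We claim that, for large $T$, the map $j\mapsto k(j)$ is onto, all $\eta_k$ are positive, and $\sum\eta_k=1$.

Otherwise take a sequence of counterexamples with $T\to\infty$. We may assume that the map $k(\cdot)$ is constant and that $\eta\to\eta^\infty$, which has no zero coordinate. Whichever assertion fails, there is a point $t^0$ with

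$$\eta^\infty\cdot t^0\in\{0,1\},\qquad 0<t^0_{k(j)}<1\quad\text{for all }j.$$

Since $y$ is primitive, each of the hyperplanes $y=0$ and $y=1$ contains a coset of $M$. Its covering radius in the coordinates $t$ tends to zero. Hence there are lattice points $u$ with $t\to t^0$. By (9) they eventually satisfy $0<u_j/x_j<1$ for all $j$, which contradicts $x\in\mathcal G$.

It follows that $I=\{j:k(j)\ne k^*\}$ has size $d-1$, and that $k(\cdot)$ maps $\tau$ bijectively onto $[d]$. By (9), our functional equals

$$\sum_{i\in\tau}(\eta_{k(i)}+o(1))\,u_i/x_i .$$

So it defines a mark of $\pi_\tau\Lambda$ satisfying (8), whose vector $w'$ has $|w_i'|\asymp|w_{k(i)}|$. Thus $x$ is counted by some $Q_{I,\sigma}$, unless $w'$ falls outside $\mathcal W$ by a bounded factor. Such $w'$ lie in $o(Z)$ dyadic boxes and are negligible by (7).

*From simplices to Graver elements.* Suppose (8) holds. A vector $u\in\Lambda\setminus\{0,x\}$ with $u\sqsubseteq x$ would satisfy $0<y\cdot u_\tau<1$, which is impossible. Hence $x\in\mathcal G$.

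Suppose also that $(y,x)$ is counted by $Q_{I,\sigma}$ and that the triple is good. Then $x\in\mathcal G_\theta$. For $j\notin\tau$ all $c_{jk}$ are nonzero. So (9) shows that $I$ indexes the $d-1$ smallest numbers $|x_j|$. It also shows that $x\ge0$ exactly when $\sigma=+$ and $I$ is positive.

In particular, $x$ determines the type. It determines $y$ as well. Indeed, a second functional satisfying (8) is bounded in the coordinates $t$ and integral on $M$. The span of $M$ is generated by vectors of $M$ of length $o(1)$, so this functional vanishes on $M$. It takes the value $1$ at $x$, and hence equals $y$.

The good triples counted by the $Q_{I,\sigma}$ therefore give distinct elements of $\mathcal G_\theta$. Everything else has expected number at most $(O(\delta)+O(\beta(\varepsilon))+o(1))Z$ by Lemmas 5 and 6, where these two implied constants do not depend on $\varepsilon$. Let $\varepsilon\to0$. ∎

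## 7 Proof of the main results

Let $\nu$ be the measure $dw/\prod|w_i|=(\log T)^d\,d\alpha$. In the typical regime, $\sum\alpha_i$ ranges over an interval near $1$ of length $(d-1)\log\log T/\log T$. Letting first $T\to\infty$ and then $\delta\to0$, we obtain by symmetry

$$\frac{\nu(\mathcal W_{I,\sigma})}Z\to\begin{cases}(d-1)F_d(\theta)/d!&\text{in the typical regime},\\ F_d^+(\theta)/d&\text{in the mean regime}.\end{cases}$$

By Proposition 3, it suffices to prove, for fixed $\delta$ and each type, that

$$Q_{I,\sigma}=\frac{\nu(\mathcal W_{I,\sigma})}{(d-1)!\,\zeta(d)}+o(Z). \tag{10}$$

We need (10) in probability in the typical regime, and with $\mathbf EQ_{I,\sigma}$ on the left in the mean regime. The assertion about $\mathbf E|\mathcal H_\theta|$ then follows from invariance under sign changes, since elements with a zero coordinate are negligible. By symmetry we take $\tau=[d]$ and $\sigma=+$, and we write $\Gamma=\pi_\tau\Lambda$.

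### 7.1 Proof of Theorem 1

In the coordinates $y_ix_i$, the lattice $\Gamma$ has determinant $1/V$, and (8) describes the standard simplex. For a good mark, condition 3 shows that this simplex contains $(1+o(1))V/(d-1)!$ lattice points. By (7) and Lemma 6, it is therefore enough to show that

$$\sum_{y:\ w\in\mathcal W_{I,+}}V=\frac{\nu(\mathcal W_{I,+})}{\zeta(d)}+o(Z)\quad\text{in probability}. \tag{11}$$

Cut $\mathcal W_{I,+}$ into $O_\delta(1)$ pieces by restricting $(\alpha_1,\dots,\alpha_{d-1})$ to cubes of side $\delta/(10d)$. We prove (11) for each nonempty piece $\mathcal W'$. For large $T$ there is $\alpha^0$ with $\sum\alpha_i^0=1$ and $|\alpha_i-\alpha_i^0|\le\delta/8$ throughout $\mathcal W'$. Put $D=\operatorname{diag}(T^{-\alpha_i^0})$. Then $\det D=1/T$ and $\|D\|\le T^{-7\delta/8}$.

*Comparison with Haar measure.* Outside an event of probability $O(\varepsilon)+o(1)$, the lattice $D\Gamma$ has determinant in $[\varepsilon,1]$. There are $\ll\varepsilon^dT$ integer vectors with $\|D\xi\|_\infty\le\varepsilon$. By Lemma 2 and (6), after discarding a further event of probability $O(\varepsilon)$ we also have $\lambda_1(D\Gamma)\ge\varepsilon$. By Mahler's criterion, we can choose for each remaining $\Gamma$ a basis matrix $H$ of $D\Gamma$ in a compact subset of $\mathrm{GL}_d(\mathbb R)$ depending only on $\varepsilon$. From now on constants may depend on $\varepsilon$.

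Let $H'=H+DE$, with $E$ independent and uniform in $[0,1)^{d\times d}$. Distinct lattices give disjoint cells of volume $T^{-d}$, and each lattice has probability $O(T^{-d})$ by (6). So, on the event we have kept, $H'$ has bounded density on a compact set. Let $\Theta$ be the dual of $H'\mathbb Z^d$, rescaled to determinant one. Its law is bounded by a constant times Haar measure.

The chosen bases give an isomorphism $y\mapsto z$ from $\Gamma^*$ to $\Theta$, with

$$z=|\det H'|^{1/d}\big(\mathrm{Id}+O(T^{-7\delta/8})\big)D^{-1}y,\qquad (D^{-1}y)_i=T^{\alpha_i^0-\alpha_i}\,T/N\quad(y>0).$$

Suppose that all coordinates of $z$, or all coordinates of $D^{-1}y$, lie between constant multiples of $T^{-\delta/8}$ and $T^{\delta/8}$. Then the error term changes each coordinate by a factor $1+o(1)$, and $V=(1+o(1))/\prod z_i$.

Let $R$ be the image of $\mathcal W'$ under $w\mapsto(T^{\alpha_i^0-\alpha_i})_i$. Enlarge and shrink $R$ by a sufficiently large constant in logarithmic coordinates, obtaining $R^+$ and $R^-$. Up to factors $1+o(1)$, the sum of $V$ over $\mathcal W'$ lies between the two sums

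$$\Sigma^\pm=\sum_{z\in\Theta\cap R^\pm\text{ primitive}}\frac1{z_1\cdots z_d}.$$

*Concentration.* Let $\Theta$ now be Haar-random. In logarithmic coordinates, $R$ is a union of boundedly many convex polytopes of diameter $O(\log T)$. Hence $\nu(R^+\setminus R^-)\ll K$. By Theorem 3, both sums have mean $\nu(\mathcal W')/\zeta(d)+O(K)$.

On $R^\pm$ we have $1/\prod z_i\ll B$, and the part where $1/\prod z_i>s$ has volume $\ll K/s$. Write $\Sigma^\pm$ as the integral over $s$ of the number of primitive vectors in that part. Theorem 3 and Minkowski's integral inequality bound its standard deviation by

$$\ll\int_0^{O(B)}\big(1+\sqrt{K/s}\big)\,ds\ll\omega K=o(Z).$$

Chebyshev's inequality gives concentration under Haar measure, and hence under any law bounded by a multiple of it. Letting $\varepsilon\to0$ proves (11). By (3), the conclusion also holds under $\mathbf P'$. ∎

### 7.2 Proof of Theorem 2 for all sublattices

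The data $(\Gamma,y,x_\tau)$ satisfying (8), with $w\in\mathcal W_{I,+}$, correspond bijectively to the triples $(w,M,\xi)$ in which

- $w\in\mathcal W_{I,+}\cap\mathbb Z^d$,
- $M$ has index $g=\gcd(w)$ in $\mathbb Z^d\cap w^\perp$, and
- $\xi\in\mathbb Z^d_{>0}$.

The correspondence is $\Gamma=M+\mathbb Z\xi$ and $N=w\cdot\xi$. To find $\mathbf EQ_{I,+}$, we weight each such triple by the number of lifts of $\Gamma$ in $G(d,n,T)$ and divide by $|G(d,n,T)|$.

As in the proof of Lemma 6, we may restrict to $\varepsilon T\le N\le T$ and $g\le1/\varepsilon$, and let $\varepsilon\to0$ at the end. That proof also shows that $\lambda_1(\Gamma)\to\infty$ outside a set of $w$ of density $o(1)$. By Lemma 4, we may then take the number of lifts to be $N^m(v(T/N)+o(1))$. This is uniform in $N$, because the sets $\{J\le R\}$ are nested and $v$ is continuous.

For fixed $(w,M)$, the points $(w_i\xi_i/T)_i$ form a grid of mesh at most $T^{-\delta}$. The sum over $\xi$ is therefore a Riemann sum, equal to

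$$\frac{T^n}{(d-1)!\prod w_i}\Big(\int_\varepsilon^1t^{n-1}v(1/t)\,dt+o(1)\Big). \tag{12}$$

By Möbius inversion, the vectors with $\gcd(w)=g$ have density $g^{-d}/\zeta(d)$, uniformly over dyadic boxes and their fixed proportional parts, as all sides tend to infinity. Summing (12) over $w$ and $M$, and letting $\varepsilon\to0$, gives

$$\frac{c_0T^n\,\nu(\mathcal W_{I,+})}{(d-1)!\,\zeta(d)}\sum_g\frac{a_{d-1}(g)}{g^d}+o(T^nZ). \tag{13}$$

The series equals $\zeta(2)\cdots\zeta(d)$ by (2). Division by (5) gives (10). ∎

### 7.3 Proof of Theorem 2 for primitive sublattices

Let $m\ge1$. By Lemma 4(b), counting only primitive lifts inserts the factor $p(M+\mathbb Z\xi)$ into the sum over $\xi$. We compute its average for fixed $(w,M)$.

This factor is a product over primes $q$ of local factors $p_q$. Here $p_q$ is the probability that $m$ random vectors, together with $M$ and $\xi$, span $\mathbb F_q^d$. It depends only on $\xi$ modulo $q$. If $q\nmid g$, then $p_q=1-q^{-m}$ when $q\mid w\cdot\xi$, and $p_q=1$ otherwise.

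Let $q_0>1/\varepsilon$. The vector $\xi$ ranges within a box with sides $\gg T^\delta$, so the primes with $q_0<q\le\log^2T$ change the average by $O(\sum_{q>q_0}q^{-2})$. Larger primes change it by $O(1/\log T)$, because $N$ has $O(\log T)$ prime factors. Splitting the Riemann sum into residue classes and letting $q_0\to\infty$, we see that (12) is multiplied by the product of the means of the $p_q$.

Regard $M$ as a sublattice of $\mathbb Z^d\cap w^\perp\cong\mathbb Z^{d-1}$, and let $s$ be the $q$-rank of the quotient. The mean of $p_q$ is the probability that $m+1$ random vectors span $\mathbb F_q^{s+1}$, namely

$$(1-q^{-m-1})\prod_{i=0}^{s-1}(1-q^{i-m}).$$

The product over $q$ is $p(M)/\zeta(m+1)$, where $p(M)$ is the probability that $m$ random elements generate $\mathbb Z^{d-1}/M$.

Write $g(M)$ for the index of $M$ in $\mathbb Z^{d-1}$. Sorting the $m$-tuples of characters of $\mathbb Z^{d-1}/M$ by their common kernel gives

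$$\sum_{M'\supseteq M}p(M')\,g(M')^m=g(M)^m .$$

Multiply by $g(M)^{-n}$, sum over $M$, and use (2). The result is

$$\sum_M\frac{p(M)}{g(M)^d}=\frac{\zeta(2)\cdots\zeta(d)}{\zeta(m+2)\cdots\zeta(n)} .$$

Thus primitivity divides the main term of (13) by $\zeta(m+1)\cdots\zeta(n)$. By (3), it divides the number of lattices by the same factor. Hence (10) also holds for the mean under $\mathbf P'$. ∎
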